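# Blocks of Long Steps for Variational Inequalities and the Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the split equality problem (SEP) $Ax=By$, $x\in C$, $y\in Q$, in real Hilbert spaces. Put $S=C\times Q$ and $G=[A,-B]$, scaled so that $\|G\|\le1$. For positive steps $h_1,\dots,h_k$, let $R_h$ be the composition of the mappings $P_S(I-h_iG^*G)$. Without constraints, convergence is decided by the scalar test $|\prod_i(1-h_it)|<1$, $0<t\le1$, which permits a total step arbitrarily close to the Chebyshev bound $2k^2$. We determine the lengths $k$ for which this bound survives the projections. For $k=2$, the iterates of $R_h$ converge weakly to a least-squares solution of every SEP that has one if and only if the scalar test holds. The supremum of the total steps with this convergence property is $2k^2$ exactly when $k\le2$. We then put $R_h$ into the viscosity method of Wu, Chen, and Shi, and require strong convergence whenever the SEP and the variational inequality have a common solution. Now the supremum is $2k^2$ exactly when $k\le3$. For this method the scalar test is necessary and sufficient for two steps with the shorter one first, and for any number of steps at most $1$ followed by one arbitrary step.

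## 1. Introduction and Preliminaries

All Hilbert spaces below are real. The projection onto a nonempty closed convex set $S$ is characterized by $P_Sw\in S$ and

$$\langle w-P_Sw,\ P_Sw-v\rangle\ge0,\qquad v\in S.\tag{1}$$

A mapping $M$ is $\beta$-inverse strongly monotone if $\langle Mu-Mv,u-v\rangle\ge\beta\|Mu-Mv\|^2$ for all $u,v$. We write $\mathrm{VI}(S,M)$ for the set of $z\in S$ such that $\langle Mz,v-z\rangle\ge0$ for all $v\in S$.

Moudafi's SEP [2] extends the split feasibility problem of Censor and Elfving [1]. Its data are nonempty closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$ and bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$. Set

$$H=H_1\times H_2,\qquad S=C\times Q,\qquad G=[A,-B],\qquad L=G^*G.$$

The solution set is $\Gamma=\{w\in S:Gw=0\}$, and $\Gamma^*$ denotes the set of minimizers of $\|Gw\|$ on $S$. Taking $B=0$ and $Q=\{0\}$ shows that every pair $(S,G)$ arises from an SEP. We always assume $\|G\|\le1$, which amounts to measuring steps in units of $1/\|G\|^2$.

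Write $R_a=P_S(I-aL)$. To find a point of $\Gamma\cap\mathrm{VI}(S,M)$, Wu, Chen, and Shi [3] studied the method

$$w_{n+1}=P_S\big[\alpha_n\gamma f(w_n)+(I-\alpha_nT)R_{\gamma_n}P_S(w_n-\lambda_nMw_n)\big].\tag{2}$$

Their Corollary 7 takes $M=L$. Two projected Landweber steps then occur in succession, and each is required to be smaller than $2$. This suggests a question. If several steps are taken as a block, how long may they be jointly, and do the projections cost anything?

For a list $h=(h_1,\dots,h_k)$ of positive numbers, put

$$R_h=R_{h_k}\cdots R_{h_1},\qquad p_h(t)=\prod_{i=1}^k(1-h_it),\qquad |h|=\sum_{i=1}^kh_i.\tag{3}$$

Call $h$ *convergent* if, for every SEP with $\Gamma^*\ne\emptyset$ and every $w_0\in S$, the sequence $R_h^nw_0$ converges weakly to a point of $\Gamma^*$. The example $S=\mathbb R$, $L=t$ shows that such a list passes the *scalar test*

$$|p_h(t)|<1,\qquad 0<t\le1.\tag{4}$$

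The block version of (2) is

$$w_{n+1}=P_S\big[\alpha_n\gamma f(w_n)+(I-\alpha_nT)R_hP_S(w_n-\lambda_nMw_n)\big].\tag{5}$$

For (5) we assume the following.

- (i) $f$ is an $\alpha$-contraction on $H$, $T$ is bounded and linear with $\langle Tw,w\rangle\ge\bar\gamma\|w\|^2$, and $0<\gamma<\bar\gamma/\alpha$.
- (ii) $M:H\to H$ is $\beta$-inverse strongly monotone, $F=\Gamma\cap\mathrm{VI}(S,M)\neq\emptyset$, and the $\lambda_n$ lie in a compact subset of $(0,2\beta)$.
- (iii) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$.

Since $T-\gamma f$ is Lipschitz and strongly monotone, exactly one $\bar w\in F$ satisfies

$$\langle(T-\gamma f)\bar w,\ z-\bar w\rangle\ge0,\qquad z\in F.\tag{6}$$

Call $h$ *admissible* if (5) converges strongly to $\bar w$ for every SEP, all data satisfying (i)–(iii), and every $w_0\in H$.

Without constraints, the best steps are the reciprocals of Chebyshev zeros, as Young [4] showed. Setzer, Steidl, and Morgenthaler [5] used long-step cycles together with projections. They noted that convergence proofs appear hard, and examined two-step cycles for a ball in $\mathbb R^2$. For general smooth convex objectives, long steps were analyzed by Altschuler [6], Grimmer [7], and Altschuler and Parrilo [8]. The resulting silver rate is now known to be asymptotically optimal for predetermined steps [10, 11]. Bok and Altschuler [9] extended the silver schedule to projected and proximal methods. They also remarked that two Chebyshev steps can fail to be contractive once a projection is interleaved.

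The results of this paper are as follows.

- A pair is convergent if and only if it passes (4), so its total can approach $8$ (Theorem 6). For every $k\ge3$, the totals of convergent lists stay away from $2k^2$ (Theorem 8 and Corollary 13).
- The totals of admissible lists can approach $2k^2$ if and only if $k\le3$. Thus three steps in (5) can total almost $18$, against $6$ under the usual restriction (Theorem 11 and Corollary 13).
- Test (4) characterizes admissibility for pairs with $h_1\le h_2$, and for lists with $h_1,\dots,h_{k-1}\le1$ (Corollary 10 and Theorem 12).

The two-step range cannot come from the theory for general smooth convex functions. Indeed, let $\varphi'(x)=\max\{-1,\min\{1,x\}\}$ and $b\ge a+2$. Gradient steps $a,b$ on $\varphi$ send $(a+b)/2$ to its negative. Together with (4), this confines any such theory to $a+b<2+2\sqrt2\approx4.83$, even without constraints.

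Two devices are borrowed from performance estimation [12, 13]: combining inequalities between nonconsecutive iterates, and building examples from Gram matrices. The sufficiency part of Theorem 9 follows the standard treatment of quasi-nonexpansive viscosity methods; see Maingé [14].

We shall use four known lemmas. The Chebyshev polynomials of the first and second kind are denoted by $\mathsf T_m$ and $\mathsf U_m$.

**Lemma 1** (Opial; see [15]). *Let $D\ne\emptyset$. If $\|w_n-z\|$ converges for every $z\in D$ and all weak cluster points of $\{w_n\}$ lie in $D$, then $\{w_n\}$ converges weakly to a point of $D$.*

**Lemma 2** (see [15]). *If $R:H\to H$ is nonexpansive, $w_n\rightharpoonup w$, and $w_n-Rw_n\to0$, then $Rw=w$.*

**Lemma 3** (see [16]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\theta_n)s_n+\theta_nt_n$, where $\theta_n\in[0,1]$, $\sum\theta_n=\infty$, and $\limsup t_n\le0$. Then $s_n\to0$.*

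**Lemma 4** (Markov; see [17]). *If $\deg p\le k$, $p(0)=1$, and $|p|\le1$ on $[0,1]$, then $-p'(0)\le2k^2$. Equality holds only for $p(t)=\mathsf T_k(1-2t)$.*

Hence (4) implies $|h|\le2k^2$. A *Chebyshev list* is a list with $p_h(t)=\mathsf T_k(1-2t)$; its steps may come in any order.

Call $h$ *Fejér* if there is $c\ge0$ such that, for every SEP,

$$\|R_hw-z\|^2\le\|w-z\|^2-c\|Gw\|^2,\qquad w\in S,\ z\in\Gamma.\tag{7}$$

Call it *strictly Fejér* if one can take $c>0$.

Given $z\in\Gamma^*$, $w_0\in S$, and $w_i=R_{h_i}w_{i-1}$, we write

$$x_i=w_i-z,\qquad \nu_i=\frac{x_{i-1}-x_i}{h_i}-Lx_{i-1},\qquad \psi(w)=\langle Gz,Gw-Gz\rangle.\tag{8}$$

The vector $Gz$ is the point of least norm in $G(S)$. So $\psi$ does not depend on $z$, and $\psi\ge0$ on $S$. By (1),

$$\langle\nu_i,w_i-w\rangle\ge\psi(w_i)-\psi(w),\qquad w\in S.\tag{9}$$

If $z\in\Gamma$, then $\psi=0$, and after a translation we may assume $z=0\in S$. In that case

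$$\|R_ax\|^2\le\|x-aLx\|^2\le\|x\|^2-a(2-a)\|Gx\|^2.\tag{10}$$

**Lemma 5.** *Let $k\ge2$ and $h_1,\dots,h_{k-1}<2$. Suppose that, for every SEP with $z=0\in S$ and every $x_0\in S$,*

$$2\langle(I-h_kL)x_{k-1},v\rangle-\|v\|^2\le\|x_0\|^2,\qquad v\in S.\tag{11}$$

*Then $(h_1,\dots,h_{k-1},s)$ is strictly Fejér for $0<s<h_k$.*

*Proof.* Put $v=R_sx_{k-1}$ and $\Theta(r)=2\langle(I-rL)x_{k-1},v\rangle-\|v\|^2$. By (1), $\|v\|^2\le\Theta(s)$, and by (11), $\Theta(h_k)\le\|x_0\|^2$. By (10),

$$\Theta(0)\le\|x_{k-1}\|^2\le\|x_0\|^2-h_1(2-h_1)\|Gx_0\|^2.$$

As $\Theta$ is affine, (7) holds with $c=(1-s/h_k)h_1(2-h_1)$. $\square$

## 2. Main Results

**Theorem 6.** *A pair $h=(a,b)$ is convergent if and only if it passes the scalar test (4). If it does and $a\le b$, it is also strictly Fejér.*

*Proof.* Necessity was noted above. Assume (4), and suppose for now that $a\le b$.

First we derive an inequality for one block. Use notation (8). For parameters $\mu\ge0$ and $\rho>0$, put

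$$u=(a+2\mu)x_1-\mu x_0,\qquad \zeta=b\nu_2-\mu\nu_1,$$

$$\begin{aligned}E&=\rho^2\|x_0\|^2-\|x_2\|^2-2\langle\nu_1,\rho u-\mu x_2\rangle-2b\langle\nu_2,x_2\rangle\\&=\|\zeta\|^2+\rho^2\|x_0\|^2-\|(I-bL)x_1-\mu\nu_1\|^2-2\rho\langle\nu_1,u\rangle.\end{aligned}\tag{12}$$

The two expressions agree because $x_2+\zeta=(I-bL)x_1-\mu\nu_1$. Moreover,

$$\rho u-\mu x_2=\rho\mu(x_1-x_0)+\mu(x_1-x_2)+\big(\rho(a+\mu)-\mu\big)x_1.$$

Suppose $\rho(a+\mu)\ge\mu$. Apply (9) to these three terms and to $\langle\nu_2,x_2\rangle$, and discard a nonnegative multiple of $\psi(w_1)$. This gives

$$\|x_2\|^2+2(b-\mu)\psi(w_2)+E\le\rho^2\|x_0\|^2+2\rho\mu\,\psi(w_0).\tag{13}$$

Next we show that, for $\rho=1$, there are $\mu\in[0,b/2)$ and $c>0$, depending only on $a$ and $b$, such that

$$E\ge c\big(\|x_1-x_0\|^2+\|Gx_0\|^2\big).\tag{14}$$

Let $\kappa=1/a+1/b$. Since $1-p_h(t)=abt(\kappa-t)$, test (4) gives $\kappa>1$.

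*Case 1: $(b-a)^2<4ab$.* Take $\mu=(b-a)/2$. Keeping $\rho$ general for later use, put

$$Y=\tfrac{a+b}2I-abL,\qquad \Omega=\rho ab-\mu^2,\qquad D=\frac{\rho I-p_h(L)}{ab}.$$

Then

$$u=Yx_0-ab\nu_1,\qquad (I-bL)x_1-\mu\nu_1=p_h(L)x_0-Y\nu_1,$$

and $Y^2+\Omega I=ab(\rho I+p_h(L))$. Substitution in (12) yields

$$\begin{aligned}E-\|\zeta\|^2&=\langle(\rho^2I-p_h(L)^2)x_0,x_0\rangle-2ab\langle DYx_0,\nu_1\rangle+\langle(2\rho abI-Y^2)\nu_1,\nu_1\rangle\\&=\Omega\|\nu_1\|^2+\langle Du,u\rangle+\Omega\langle Dx_0,x_0\rangle.\end{aligned}\tag{15}$$

For $\rho=1$ we have $\Omega>0$ and $D=L(\kappa I-L)\ge(\kappa-1)L$. Since $x_0-x_1=a(\nu_1+Lx_0)$, (14) follows.

*Case 2: $(b-a)^2\ge4ab$.* With $\omega=1+\sqrt2$, this means $b\ge\omega^2a$. Here $p_h(\kappa/2)=-(b-a)^2/(4ab)\le-1$, so (4) forces $\kappa>2$. As $\kappa\le(1+\omega^{-2})/a$, we get $a<2-\sqrt2$. Therefore $q=1/(1-a)$ lies in $(1,\omega)$, and

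$$b\ge\omega^2(q-1)/q>\omega(q-1).$$

Consequently

$$\mu:=\frac{a(q^2-1)}{b+1-q}\quad\text{satisfies}\quad 0<\mu<\frac{a(q+1)}{\sqrt2}<\omega a<\frac b2.$$

The first line of (12) is a quadratic form in $x_0,x_1,x_2$ that is affine in $L$. Let $E_0$ and $E_1$ be its scalar versions for $L=0$ and $L=1$. In the second line of (12), substitute $x_0=x_1+a\nu_1$ when $L=0$, and $x_0=q(x_1+a\nu_1)$ when $L=1$. We obtain

$$\begin{aligned}E_0&=\zeta^2+(a^2+2a\mu-\mu^2)\nu_1^2,\\E_1&=\zeta^2+\big(q^2-(b-1)^2\big)x_1^2+(q^2a^2+2qa\mu-\mu^2)\nu_1^2.\end{aligned}$$

The mixed term in $E_1$ vanishes by the choice of $\mu$. All the coefficients are positive, because $\mu<\omega a$ and $|p_h(1)|<1$. So for some $c>0$ both forms

$$E_0-c(x_1-x_0)^2,\qquad E_1-c(x_1-x_0)^2-cx_0^2$$

are sums of squares of linear forms. Now $E$ is the sum of $E_0$ evaluated with the semi-inner product $\langle(I-L)\cdot,\cdot\rangle$ and $E_1$ evaluated with $\langle L\cdot,\cdot\rangle$. This proves (14).

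If $z\in\Gamma$, then (13) and (14) give (7) with $c>0$.

Finally, let $\{w_n\}$ be generated by the steps $a,b,a,b,\dots$. By (13) and (14), the quantity $\|w_{2n}-z\|^2+2\mu\psi(w_{2n})$ decreases in each block by at least

$$2(b-2\mu)\psi(w_{2n+2})+c\|w_{2n+1}-w_{2n}\|^2+c\|G(w_{2n}-z)\|^2.$$

These three terms therefore tend to zero, and $\|w_{2n}-z\|$ converges for each $z\in\Gamma^*$. A weak cluster point $w$ of $\{w_{2n}\}$ lies in $S$ and satisfies $Gw=Gz$, so $w\in\Gamma^*$. By Lemma 1, $\{w_{2n}\}$ converges weakly to a point of $\Gamma^*$, and hence so does $\{w_n\}$. If the longer step comes first, omit the first step of the sequence. $\square$

In particular, the pairs $(4-2\sqrt2,b)$ are convergent for $4-2\sqrt2\le b<4+2\sqrt2$. For ill-conditioned problems, Young's two-step rate is retained as well.

**Corollary 7.** *Suppose $mI\le L\le I$ with $0<m\le1/15$, and let $\Gamma^*=\{z\}$. Put*

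$$\frac1a=\frac{1+m}2+\frac{1-m}{2\sqrt2},\qquad \frac1b=\frac{1+m}2-\frac{1-m}{2\sqrt2},\qquad \rho=\frac{(1-m)^2}{1+6m+m^2}.$$

*Then $V(w)=\|w-z\|^2+(a+b)\psi(w)$ satisfies $V(R_bR_aw)\le\rho^2V(w)$ for all $w\in S$.*

*Proof.* With $\mu=(b-a)/2$ we have $\mu^2=\rho ab$ and $(a+\mu)^2=(1+\rho)ab$. In (15), $\Omega=0$ and $D=(L-mI)(I-L)\ge0$, so $E\ge0$. The condition $\rho(a+\mu)\ge\mu$ is equivalent to $\rho^2+\rho\ge1$, which holds since $\rho\ge49/79$. Now use (13), noting that $2(b-\mu)=a+b$ and $2\rho\mu\le\rho^2(a+b)$. $\square$

For longer lists the scalar test is no longer sufficient, even on a rectangle.

**Theorem 8.** *If $k\ge3$, every Chebyshev list of length $k$ has a neighborhood containing no convergent list. The failure occurs with $H_1=H_2=\mathbb R$ and compact intervals $C$ and $Q$.*

*Proof.* Let $h$ be a Chebyshev list, extended periodically. Shift it cyclically so that $h_k$ is the largest step. Put $t=\sin^2(\pi/2k)\le1/4$ and $r_i=1-h_it$. Then $0<r_i<1$ for $1\le i<k$, and $r_1\cdots r_k=-1$.

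Fix $\theta\in(r_1,1)$ and a small $\delta>0$. Consider the minimization of

$$\tfrac t2\,(x^2-xy+y^2+\theta y)\quad\text{on}\quad[-2,1]\times[0,\delta].$$

The Hessian $L$ is positive definite and has norm $3t/2<1$. Moving the origin to the unconstrained minimizer turns this into the least-squares problem of an SEP with $G=L^{1/2}$. In the original coordinates the iteration is

$$\begin{aligned}x_i&=P_{[-2,1]}\big(r_ix_{i-1}+\tfrac12h_it\,y_{i-1}\big),\\y_i&=P_{[0,\delta]}\big(r_iy_{i-1}+\tfrac12h_it(x_{i-1}-\theta)\big).\end{aligned}$$

For small $\delta$, the orbit of $(1,0)$ begins

$$(1,0)\mapsto(r_1,\delta)\mapsto\big((1+\varepsilon)r_1r_2,\,0\big),\qquad \varepsilon=\frac{h_2t\delta}{2r_1r_2}.$$

Here $\varepsilon>0$, because $k\ge3$ gives $r_2>0$. For $2\le i<2k$ we then have $y_i=0$ and $x_i=(1+\varepsilon)r_1\cdots r_i\in(-2,\theta)$. At step $2k$, the first coordinate before projection is $(1+\varepsilon)p_h(t)^2>1$. So the orbit returns to $(1,0)$.

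Along this orbit $x_i$ and $x_{i+k}$ have opposite signs. Hence the block iterates do not converge, wherever the block starts. All the inequalities used are strict, so with $t,\theta,\delta$ fixed they persist for nearby lists. $\square$

We turn to method (5). Since $M$ is arbitrary there, admissibility is closely tied to the Fejér property.

**Theorem 9.** *Every strictly Fejér list is admissible. Every admissible list is Fejér and passes (4).*

*Proof.* First let $h$ be strictly Fejér. Put

$$u_n=P_S(w_n-\lambda_nMw_n),\qquad v_n=R_hu_n,$$

$$s_n=\|w_n-\bar w\|^2,\qquad r_n=\|v_n-\bar w\|,\qquad d_n=\|u_n-w_n\|^2+\|Gu_n\|^2.$$

Below, $c$ and $K$ denote positive constants independent of $n$. By (1), $\bar w\in\mathrm{VI}(S,M)$, and inverse strong monotonicity,

$$2\langle w_n-u_n,u_n-\bar w\rangle\ge2\lambda_n\langle Mw_n-M\bar w,u_n-\bar w\rangle\ge-\frac{\lambda_n}{2\beta}\|u_n-w_n\|^2.$$

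Together with (7), this gives $r_n^2\le s_n-cd_n$. For $w\in S$ we have $\|R_aw-w\|\le a\|Gw\|$, and hence $\|GR_aw\|\le(1+a)\|Gw\|$. Therefore $\|v_n-w_n\|\le K\sqrt{d_n}$.

Let $\Phi=T-\gamma f$, which is strongly monotone with modulus $\eta=\bar\gamma-\gamma\alpha$. Then

$$w_{n+1}=P_S\big[v_n-\alpha_n\Phi v_n+\alpha_n\gamma(f(w_n)-f(v_n))\big],$$

so that

$$s_{n+1}\le(1-2\eta\alpha_n)r_n^2+2\alpha_n\langle\Phi\bar w,\bar w-v_n\rangle+K\alpha_nr_n\sqrt{d_n}+K\alpha_n^2(1+r_n^2+d_n).$$

Set $t_n=2\langle\Phi\bar w,\bar w-v_n\rangle+K\alpha_n$. By Young's inequality and $\alpha_n\to0$, for all large $n$,

$$s_{n+1}\le(1-\eta\alpha_n)s_n+\alpha_n\Big(t_n-\frac{cd_n}{2\alpha_n}\Big).\tag{16}$$

Since $t_n\le\eta s_n/2+O(1)$, the sequence $\{s_n\}$ is bounded, and so is $\{t_n\}$.

Suppose that the last bracket in (16) is at least $\epsilon>0$ along a subsequence. Then $d_n\to0$ along it. Passing to a further subsequence, we may assume that $\lambda_n\to\lambda\in(0,2\beta)$ and that $w_n,u_n,v_n\rightharpoonup z$. From $Gu_n\to0$ we get $z\in\Gamma$. Lemma 2, applied to $P_S(I-\lambda M)$, gives $z\in\mathrm{VI}(S,M)$. By (6), $t_n\to2\langle\Phi\bar w,\bar w-z\rangle\le0$, a contradiction. Lemma 3 now yields $s_n\to0$.

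Next suppose that $h$ is not Fejér. After a translation, there is an SEP with $0\in S$ and a point $w\in S$ such that $v=R_hw$ satisfies $\|v\|>\|w\|$. Define

$$Zu=\frac{\langle u,v\rangle}{\|v\|^2}\,w,\qquad M=I-Z,\qquad q=\|Z\|<1.$$

Since $\|Mu\|\le(1+q)\|u\|$,

$$2\langle Mu,u\rangle=\|Mu\|^2+\|u\|^2-\|Zu\|^2\ge\frac2{1+q}\|Mu\|^2.$$

Thus (ii) holds with $\beta=1/(1+q)$, $\lambda_n=1$, and $F=\{0\}$. Take $T=I$, $\gamma=1$, $f\equiv v$, and $w_0=v$. Then $w_n=v\ne0$ for all $n$, so $h$ is not admissible.

Finally, suppose that $p=p_h(t)$ satisfies $|p|\ge1$ for some $t\in(0,1]$. Take $S=\mathbb R$, $L=t$, $M=0$, $T=I$, $\gamma=1$, $w_0=1$, and constant $f$. Then $\bar w=0$ and $w_{n+1}=\alpha_nf+(1-\alpha_n)pw_n$.

- If $|p|>1$, the choice $f=0$ gives $|w_n|\to\infty$.
- If $p=1$, the choice $f=1$ gives $w_n=1$.
- If $p=-1$, take $f=1$, so that $w_{n+1}+w_n=\alpha_n(1+w_n)$. If $w_n\to0$, the series $\sum(-1)^n\alpha_n(1+w_n)$ converges. This is impossible when $\sum\alpha_{2j}=\infty$ and $\sum\alpha_{2j+1}<\infty$.

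In each case $h$ is not admissible. $\square$

Theorems 6 and 9 give the following.

**Corollary 10.** *A pair $(a,b)$ with $a\le b$ is admissible if and only if it passes (4).*

For $M=0$ and $w_0\in S$, method (5) with $h=(a,b)$ is the method of [3, Corollary 7] with constant steps. The necessity of (4) was proved with $M=0$. So, under (iii) and for $a\le b$, test (4) is also the exact step range of that method.

**Theorem 11.** *The Chebyshev lists*

$$(2),\qquad(4-2\sqrt2,\ 4+2\sqrt2),\qquad(2,\ 8-4\sqrt3,\ 8+4\sqrt3)$$

*are limits of strictly Fejér lists. If $k\ge4$, every Chebyshev list of length $k$ has a neighborhood containing no Fejér list.*

*Proof.* The first two lists are covered by (10) and Theorem 6. For the rest, let $h$ be a Chebyshev list of length $k$.

*Step 1: An identity.* The numbers $\xi_i=1-2/h_i$ are the zeros of $\mathsf T_k$. Put

$$\pi_j(\xi)=\prod_{i\le j}\frac{\xi-\xi_i}{1-\xi_i},\qquad 0\le j\le k.$$

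These polynomials form a basis of the space $\mathcal P_k$ of polynomials of degree at most $k$. They satisfy $\pi_k=\mathsf T_k$ and $\pi_{i-1}-\pi_i=\frac12h_i(1-\xi)\pi_{i-1}$. Define numbers $K_{ij}$ by

$$\begin{aligned}K(\xi,\eta)&=2\sum_{m=1}^{k-1}\mathsf U_{m-1}(\xi)\mathsf T_m(\eta)+\mathsf U_{k-1}(\xi)\mathsf T_k(\eta)\\&=\sum_{i=1}^k\sum_{j=0}^kK_{ij}\,\pi_{i-1}(\xi)\pi_j(\eta).\end{aligned}\tag{17}$$

Let $x_0,\dots,x_k$ be arbitrary vectors, let $L$ be self-adjoint, and define $\nu_i$ as in (8). Let $W$ be the linear map on $\mathcal P_k$ with $W\pi_j=x_j$, and put $q_\pm=(1\pm\xi)\mathsf U_{k-1}$. We claim that

$$\|x_0\|^2-\|x_k\|^2=4\sum_{i,j}K_{ij}\langle\nu_i,x_j\rangle+\langle(I-L)Wq_-,Wq_-\rangle+\langle LWq_+,Wq_+\rangle.\tag{18}$$

Put $\Xi=I-2L$ and $Nq=\Xi Wq-W(\xi q)$ for $q\in\mathcal P_{k-1}$. Then $N\pi_{i-1}=2\nu_i$. Set $u_m=W\mathsf U_m$, $u_{-1}=0$, and

$$J_m=\|u_m\|^2-2\langle\Xi u_m,u_{m-1}\rangle+\|u_{m-1}\|^2.$$

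The relations $2\mathsf T_m=\mathsf U_m-\mathsf U_{m-2}$ and $2\xi\mathsf U_{m-1}=\mathsf U_m+\mathsf U_{m-2}$ give

$$4\langle N\mathsf U_{m-1},W\mathsf T_m\rangle=J_{m-1}-J_m.$$

So the first term on the right of (18) equals $\|x_0\|^2-\frac12(J_{k-1}+J_k)$. With $u=u_{k-1}$ and $v=W(\xi\mathsf U_{k-1})$, the parallelogram law gives

$$\tfrac12(J_{k-1}+J_k)=\|x_k\|^2+\|u\|^2-2\langle\Xi u,v\rangle+\|v\|^2.$$

Since $Wq_\pm=u\pm v$, this proves (18).

Apply (18) in $\mathbb R$ with $\Xi=\eta$ and $Wq=q(\xi)+sq(\eta)$, where $\xi,\eta,s$ are real numbers. Comparing the coefficients of $s$, we find

$$(\eta-\xi)K(\xi,\eta)=1-\mathsf T_k(\xi)\mathsf T_k(\eta)-(1-\eta^2)\mathsf U_{k-1}(\xi)\mathsf U_{k-1}(\eta).\tag{19}$$

*Step 2: Three steps.* For the third list, $(\xi_1,\xi_2,\xi_3)=(0,-\sqrt3/2,\sqrt3/2)$. Thus $\xi=\pi_1$ and $2\xi^2=(2+\sqrt3)\pi_2-\sqrt3\,\pi_1$. Expanding (17) gives

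$$\begin{aligned}\sum_{i,j}K_{ij}\langle\nu_i,x_j\rangle={}&\tfrac12\sum_{i=1}^3h_i\langle\nu_i,x_i\rangle+\langle\nu_1,x_1-x_3\rangle\\&+4\langle\nu_2,x_2-x_0\rangle+2\sqrt3\,\langle\nu_2,x_2-x_3\rangle.\end{aligned}$$

Let $0\in S$, let $x_0,x_1,x_2$ be iterates starting in $S$, and let $x_3=v\in S$ be arbitrary. By (9), every term containing $\nu_1$ or $\nu_2$ is nonnegative. So (18) gives $\|x_0\|^2-\|v\|^2\ge2h_3\langle\nu_3,v\rangle$, which is (11).

For $0<\theta<1$, replacing $G$ by $\sqrt\theta\,G$ shows that $\theta h$ also satisfies (11). By Lemma 5, $(\theta h_1,\theta h_2,\theta^2h_3)$ is strictly Fejér. Let $\theta\to1$.

*Step 3: If $K_{i_0j_0}>0$ for some $j_0\ne i_0$, then $h$ is not Fejér.* To a pair of symmetric bilinear forms $\mathcal B_-,\mathcal B_+$ on $\mathcal P_k$, associate

$$X(q,r)=\mathcal B_-((1-\xi)q,r)-\mathcal B_+((1+\xi)q,r),\qquad q\in\mathcal P_{k-1},\ r\in\mathcal P_k.$$

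We show that every bilinear form $X$ arises in this way. Let $\Sigma$ and $\Delta$ be the matrices of $\mathcal B_-+\mathcal B_+$ and $\mathcal B_--\mathcal B_+$ in the monomial basis. Then $X=0$ means $\Delta_{ij}=\Sigma_{i+1,j}$ for $i<k$, $j\le k$. By symmetry, $\Sigma$ is then a Hankel matrix, and it determines $\Delta$ except for $\Delta_{kk}$. So the kernel has dimension at most $2k+2$. The domain has dimension $(k+1)(k+2)$ and the target has dimension $k(k+1)$, which proves surjectivity.

Choose $\mathcal B_\pm$ so that $X(\pi_{i-1},\pi_j)$ is $-2$ at $(i_0,j_0)$ and $0$ elsewhere. For real $\eta$, the pair

$$\mathcal B^\eta_\pm(q,r)=(1\mp\eta)\,q(\eta)r(\eta)$$

lies in the kernel. Moreover,

$$\big(\mathcal B^\eta_-(q_-,q_-),\ \mathcal B^\eta_+(q_+,q_+)\big)=(1-\eta^2)\,\mathsf U_{k-1}(\eta)^2\,(1-\eta,\ 1+\eta),$$

and these vectors span $\mathbb R^2$. Adding a linear combination of such pairs, we arrange that

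$$\mathcal B_-(q_-,q_-)=\mathcal B_+(q_+,q_+)=K_{i_0j_0}.$$

Next, the forms $\sum_{l=0}^k\mathcal B_\pm^{\cos(l\pi/k)}$ are positive semidefinite, with null spaces $\mathbb Rq_\pm$. The form $\mathcal B_\pm$ is positive on the corresponding null space. Adding a large multiple of this pair therefore makes both $\mathcal B_\pm$ positive definite. It changes neither $X$ nor the two values just fixed.

Give $\mathcal P_k$ the inner product $\mathcal B_-+\mathcal B_+$, and define $L$ by $\langle Lq,r\rangle=\mathcal B_+(q,r)$. Then $0\le L\le I$. Take

$$G=L^{1/2},\qquad x_j=\pi_j,\qquad S=\operatorname{conv}\{0,x_0,\dots,x_k\}.$$

We have $2\langle\nu_i,x_j\rangle=X(\pi_{i-1},\pi_j)$. Hence $\langle\nu_i,x_i-w\rangle\ge0$ for all $w\in S$, and (1) gives $x_i=R_{h_i}x_{i-1}$. By (18),

$$\|x_0\|^2-\|x_k\|^2=-4K_{i_0j_0}+2K_{i_0j_0}<0.$$

By continuity, the same example violates (7) for all nearby lists.

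*Step 4: For $k\ge4$, some $K_{ij}$ with $j\ne i$ is positive.* Suppose the contrary. The $\pi_j$ are positive multiples of the Newton polynomials for the nodes $\xi_1,\xi_2,\dots$. So for $j<k$, the number $K_{ij}$ has the sign of the divided difference of $K$ at $\xi_1,\dots,\xi_i$ in the first variable and $\xi_1,\dots,\xi_{j+1}$ in the second.

Put $s_i=\mathsf T_{k-1}(\xi_i)$. As $\mathsf T_k(\xi_i)=0$, we have $\xi_i^2+s_i^2=1$ and $\mathsf U_{k-1}(\xi_i)=1/s_i$. Formula (19), together with its derivative in $\xi$ on the diagonal, gives

$$K(\xi_i,\xi_j)=-\frac1{s_i}\cdot\frac{s_j-s_i}{\xi_j-\xi_i}\quad(j\ne i),\qquad K(\xi_i,\xi_i)=\frac{\xi_i}{s_i^2}.\tag{20}$$

Let $\ell_1=-\xi_1/s_1$, and let $\ell_j=(s_j-s_1)/(\xi_j-\xi_1)$ for $j>1$. These are the slopes of the tangent and of the chords of the unit circle at $(\xi_1,s_1)$. Then $K(\xi_1,\xi_j)=-\ell_j/s_1$, and the equation of the circle gives

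$$(1+\ell_j^2)(\xi_j-\xi_1)=-2s_1(\ell_j-\ell_1).\tag{21}$$

For $j<k$, only the term $m=k-1$ of (17) contributes to $K_{k-1,j}$. This number thus has the sign of the divided difference of $\mathsf T_{k-1}$ at $\xi_1,\dots,\xi_{j+1}$. Because $k\ge4$, our supposition applies for $j=0,1,2$, and so

$$s_1<0,\qquad \ell_2\le0,\qquad d:=\frac{\ell_3-\ell_2}{\xi_3-\xi_2}<0.$$

The last inequality is strict since three points of a circle are not collinear.

From $K_{10}\le0$ we get $\ell_1\le0$. By (21), the second divided difference of $K(\xi_1,\cdot)$ at $\xi_1,\xi_2,\xi_3$ is $(\ell_2+\ell_3)d/(2s_1^2)$. So $K_{12}\le0$ gives $\ell_3\ge-\ell_2\ge0$.

Now $\ell_3\ge\ell_2$ and $d<0$ imply $\xi_3<\xi_2$. Also $\ell_3\ge\ell_1$ and (21) imply $\xi_3>\xi_1$. Hence $\xi_2>\xi_1$. It follows that $\ell_1<\ell_2\le0$ and $s_2\le s_1<0$. By (20),

$$K(\xi_2,\xi_1)=\frac{\ell_2}{|s_2|}\ge\frac{\ell_2}{|s_1|}>\frac{\ell_1}{|s_1|}=K(\xi_1,\xi_1).$$

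Thus $K_{20}>0$, a contradiction. Steps 3 and 4 prove the last assertion of the theorem. $\square$

There is nevertheless a family of lists of every length for which the projections in (5) cost nothing.

**Theorem 12.** *Let $k\ge2$ and $h_1,\dots,h_{k-1}\le1$. Then $h$ is admissible if and only if it passes (4).*

*Proof.* Necessity is part of Theorem 9. If (4) holds, we can choose $b>h_k$ so that $(h_1,\dots,h_{k-1},b)$ still has a polynomial bounded by $1$ in absolute value on $[0,1]$. By Lemma 5 and Theorem 9, it suffices to prove (11) for this list.

Let $0\in S$. For $x\in S$, let $g(x)$ be the minimum of $\|Lx+\nu\|^2$ over $\nu$ in the normal cone of $S$ at $x$. Then

$$g(x)\le\|Gx\|^2,\qquad \langle Lx,x-v\rangle\le\sqrt{g(x)}\,\|x-v\|\quad(v\in S).\tag{22}$$

First consider one short step $y=R_ax$, with $x\in S$ and $a\le1$. Put $X=Gx$ and $Y=Gy$. Suppose that $Y\ne0$ and $g(y)\ge t\|Y\|^2$ for some $t>0$. We claim that $r=1-at$ is positive and

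$$g(x)\ge t\|X\|^2,\qquad \|Y\|\le r\|X\|,\qquad \|x\|^2-\|y\|^2\ge\frac{r^{-2}-1}t\|Y\|^2.\tag{23}$$

Let $d=(x-y)/a$. The vector $d-Lx$ is normal to $S$ at $y$. Testing it against $x$ and using (22), we get

$$\|d\|^2\le\langle Lx,d\rangle=\frac{\langle X,X-Y\rangle}a\le g(x).$$

For $\theta\ge0$ we have $Ly+\theta(d-Lx)=G^*(Y-\theta X)+\theta d$. Hence

$$t\|Y\|^2\le\|Y-\theta X\|^2+\frac{2\theta}a\langle Y-\theta X,X-Y\rangle+\theta^2\|d\|^2.\tag{24}$$

Multiply by $a$, and use $a\le1$ and the bound on $\|d\|^2$. This gives

$$at\|Y\|^2\le(1-2\theta)\|Y\|^2+\theta^2\langle X,Y\rangle\qquad(\theta\ge0).$$

So $\langle X,Y\rangle>0$, and the choice $\theta=\|Y\|^2/\langle X,Y\rangle$ yields $\|Y\|^2\le r\langle X,Y\rangle$. Consequently $r>0$, $\|Y\|\le r\|X\|$, and $\langle X,Y\rangle\le r\|X\|^2$. The first two inequalities of (23) follow.

For the third, put $Z=rX-Y$, so that $\langle Z,Y\rangle\ge0$. At $\theta=r$, the first two terms on the right of (24) add up to

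$$\|Z\|^2-\frac2a\langle Z,Z+(1-r)Y\rangle\le0.$$

Thus $r^2\|d\|^2\ge t\|Y\|^2$. Testing the normal vector against $0$ gives $\langle d,y\rangle\ge\langle X,Y\rangle$. Therefore

$$\|x\|^2-\|y\|^2=2a\langle d,y\rangle+a^2\|d\|^2\ge\Big(\frac{2a}r+\frac{a^2t}{r^2}\Big)\|Y\|^2=\frac{r^{-2}-1}t\|Y\|^2.$$

Now let $x=x_{k-1}$ and $\phi=\|Gx\|^2$. By (22), the left side of (11), with last step $b$, is at most

$$\|x\|^2-2b\phi+b^2g(x).$$

If $g(x)=0$, then (10) finishes the proof. Otherwise put $t=g(x)/\phi\in(0,1]$ and $\Pi=\prod_{i<k}(1-h_it)$. Apply (23) backwards through the short steps, always with this $t$. The resulting sum telescopes, and

$$\|x_0\|^2-\|x\|^2\ge\frac\phi t\,(\Pi^{-2}-1)\ge\frac\phi t\big((1-bt)^2-1\big)=-2b\phi+b^2g(x).$$

This is (11). $\square$

We can now answer the question about total steps.

**Corollary 13.** *Let $\sigma_k$ and $\tau_k$ be the suprema of $|h|$ over the convergent and the admissible lists of length $k$, respectively. Both are at most $2k^2$, and*

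$$\sigma_k=2k^2\iff k\le2,\qquad\qquad \tau_k=2k^2\iff k\le3.$$

*Proof.* Both kinds of list pass (4), so Lemma 4 gives the upper bound. The equalities follow from Theorems 6, 9, and 11, together with the classical convergence of a single step smaller than $2$.

Conversely, suppose that a sequence of lists passing (4) has totals tending to $2k^2$. By compactness and Lemma 4, a subsequence converges to a Chebyshev list. Theorem 8 excludes this for convergent lists when $k\ge3$. Theorems 9 and 11 exclude it for admissible lists when $k\ge4$. $\square$

The values of $\sigma_k$ for $k\ge3$ and of $\tau_k$ for $k\ge4$ are not determined here. Also, the example in Theorem 8 has $\Gamma=\emptyset$, and the obstruction for (5) uses a nonzero $M$. We leave open whether, for $k\ge4$, the plain iteration of a nearly Chebyshev block can converge on all SEPs with $\Gamma\ne\emptyset$.
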